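# Tight Domain Adaptation: Representations, Weights and the Price of Transferability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouvier et al. bound the target risk of a classifier through a representation and a weighting of the source. Their bound is *tight* when its invariance and transferability errors both vanish. We ask whether a tight choice exists, and how much label information it must destroy. Under regularity conditions, a small concept shift of size $\delta$ can be removed exactly by a representation, and the least loss of target accuracy is $V\delta^2+o(\delta^2)$. The constant $V$ is the mean of a squared miscalibration divided by a $\chi^2$-divergence between the domains on the level sets of the Bayes predictor. Covariate shift thus appears in the denominator: it is what a representation uses to cancel concept shift. When this divergence vanishes, the price can be infinite, or linear in $\delta$ with a constant that we also determine. Under pure label shift with noisy binary labels no tight choice exists, but one appears once a label-independent coin with a domain-dependent bias is appended to the input.

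**Keywords:** Domain Adaptation · Importance Weights · Transferability · Calibration

## 1 Introduction

Domain adaptation transfers a predictor from a source distribution $p_S$ to a target distribution $p_T$. A classical approach seeks a representation $Z=\varphi(X)$ with the same law in both domains [2]. This can force a large error when class proportions differ [3,4]. Bouvier et al. [1] therefore combine the representation with weights $w(z)$. They prove a risk bound with two discrepancy terms, which vanish together exactly when

$$w(z)p_S(z)=p_T(z)\qquad\text{and}\qquad \mathbb E_S[Y|Z]=\mathbb E_T[Y|Z].\tag{1}$$

Such a pair $(w,\varphi)$ is called tight. It turns the whole shift into a covariate shift, so that every classifier on $Z$ has equal weighted source and target risks.

The second equality in (1) is also the constraint of invariant risk minimization [5] and of multi-domain calibration [6]. A representation satisfying it is usually assumed to exist [7,8]. But suppose that the labelling functions differ and that no invariant feature is given. *Can the bound be made tight at all, and at what cost in accuracy?* We make three contributions.

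1. We construct exactly tight pairs when the concept shift is small, for any number of classes and without requiring the covariate shift to be small. We determine their least cost with its sharp constant, the first-order form of every optimal predictor, and the smallest value of the bound of [1].
2. We extend these results to smooth binary problems on compact manifolds, where level sets degenerate. They hold from dimension three on and fail in lower dimensions.
3. We study binary problems whose density ratio is a function of the Bayes predictor. The price is then infinite for one direction of concept shift, and linear with an explicit constant for the other.

## 2 Preliminaries

Inputs lie in a standard Borel space $\mathcal X$, and labels are one-hot vectors in $\mathbb R^C$. We identify the affine hull of the simplex isometrically with $\mathbb R^k$, where $k=C-1$. For $D\in\{S,T\}$, write

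$$\varepsilon_D(h)=\mathbb E_D|h(X)-Y|^2,\qquad f_D=\mathbb E_D[Y|X],\qquad f_D^\varphi=\mathbb E_D[Y|Z].$$

Let $\eta=f_T$ be the target Bayes predictor and $\varepsilon^\star$ its risk. Throughout, the density ratio $p_S(x)/p_T(x)$ is bounded above and away from zero.

Representations are arbitrary measurable maps, and classifiers take values in the simplex. Weights satisfy $w\ge0$ and $\mathbb E_S[w(Z)]=1$. The invariance and transferability errors of [1] are

$$\mathrm{INV}(w,\varphi)=\sup_f\ \mathbb E_T[f(Z)]-\mathbb E_S[w(Z)f(Z)],$$

$$\mathrm{TSF}(w,\varphi)=\sup_{\mathbf f}\ \mathbb E_T[Y\cdot\mathbf f(Z)]-\mathbb E_S[w(Z)\,Y\cdot\mathbf f(Z)].$$

We let the critics range over all measurable maps into $[-1,1]$ and $[-1,1]^C$ respectively.

**Bound 1 (Bouvier et al. [1, Bound 3]).** *The target risk $\varepsilon_T(g\varphi)$ is at most*

$$\mathcal B(w,\varphi,g):=\mathbb E_S\big[w(Z)|g(Z)-Y|^2\big]+6\,\mathrm{INV}(w,\varphi)+2\,\mathrm{TSF}(w,\varphi)+\varepsilon_T(f_T^\varphi).$$

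The last term exceeds $\varepsilon^\star$ by the label information that $\varphi$ discards:

$$\mathcal E(\varphi):=\varepsilon_T(f_T^\varphi)-\varepsilon^\star=\mathbb E_T|f_T^\varphi-\eta|^2 .$$

**Definition 1 (Price of tightness).** Let $\Pi=\inf\{\mathcal E(\varphi):(w,\varphi)\text{ is tight for some }w\}$, with $\Pi=\infty$ when no tight pair exists.

## 3 Theory

We first show that tightness requires the concept shift to be small relative to the covariate shift (3.1). We then compute its price in that regime (3.2) and extend the result to smooth models (3.3).

### 3.1 A necessary condition

**Bound 2.** *Every tight pair satisfies*

$$\big|\mathbb E_S[f_S-f_T]\big|^2\le \mathcal E(\varphi)\cdot\chi^2\big(p_S(x)\,\|\,p_T(x)\big).$$

The proof, in Appendix A.1, is the Chapman–Robbins argument [10]. Since $\mathcal E(\varphi)\le\mathbb E_T|\eta-\mathbb E_T\eta|^2$, a large net concept shift rules out tightness. Bound 2 says nothing about existence, and its divergence counts covariate shift that turns out to be unusable.

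### 3.2 The price of tightness

**Core assumptions.** Fix the target and let the source depend on $\delta>0$. Write

$$r_\delta=\frac{p_S(x)}{p_T(x)},\qquad f_S=\eta+\delta a_\delta .$$

- **(A1)** As $\delta\to0$, we have $\|r_\delta-r\|_\infty=O(\delta)$ and $\|a_\delta-a\|_\infty\to0$. Here $a$ is bounded, and $r$ is bounded above and away from zero.

Factor the limiting ratio into a part between the level sets of $\eta$ and a part within them:

$$r=\bar r(\eta)\,s,\qquad \bar r(\eta)=\mathbb E_T[r|\eta].$$

Define

$$m(\eta)=\mathbb E_T[s\,a|\eta],\qquad \chi^2(\eta)=\mathbb E_T[(s-1)^2|\eta].$$

To first order, $\delta m(\eta)$ is the source miscalibration $\mathbb E_S[Y|\eta]-\eta$. The quantity $\chi^2(\eta)$ is the limiting $\chi^2$-divergence of $p_S(x|\eta)$ from $p_T(x|\eta)$.

- **(A2)** Under $p_T$, $\eta$ takes values in a convex body $\Omega\subset\mathbb R^k$, on which its density is bounded above and away from zero. The function $\bar r$ is continuous on $\Omega$.
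- **(A3)** $\chi^2(\eta)$ is bounded away from zero.

Assumption (A2) says that label uncertainty takes a continuum of values. Assumption (A3) says that the input reveals something about the domain beyond the Bayes prediction. No smoothness or structure is required of the concept shift $a$.

**Main result.** With the convention $0/0=0$, set

$$V=\mathbb E_T\left[\frac{|m(\eta)|^2}{\chi^2(\eta)}\right],\qquad u^\star=\frac{m(\eta)\,(s-1)}{\chi^2(\eta)} .$$

**Theorem 1.** *Assume (A1)–(A3). Then the following hold as $\delta\to0$.*

1. *For every sufficiently small $\delta$ there is a tight pair with $\varphi$ deterministic and finitely valued, and*
$$\Pi=V\delta^2+o(\delta^2).$$
2. *Every family of tight pairs with $\mathcal E(\varphi)=V\delta^2+o(\delta^2)$ satisfies $f_T^\varphi=\eta+\delta u^\star+o(\delta)$ in $L^2(p_T)$.*
3. *Over all weights, representations and classifiers, tight or not,*
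$$\inf\mathcal B=2\varepsilon^\star+2V\delta^2+o(\delta^2).$$

The proof is in Appendix A.3. For comparison, when $a\ne0$ the identity representation leaves $\mathcal B$ at least a constant times $\delta$ above $2\varepsilon^\star$, whatever the weights (see (2) and (3) below). A suitable representation removes this first-order term entirely.

The mechanism is that of Simpson's paradox [11]. Take $C=2$ and $m>0$, so that source labels run higher than target labels. A level set of $\eta+\delta u^\star$ pools source-like inputs of slightly lower $\eta$ with target-like inputs of slightly higher $\eta$. This cancels the concept shift to first order.

The difficulty is to make the cancellation exact, including near $\partial\Omega$, where inputs lack partners on one side. We show that a set on which the two label means nearly agree can be *split* into sets on which they agree exactly. We then apply this fact at two scales.

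### 3.3 Smooth models

For smooth functions on a compact manifold, (A3) fails. The level sets shrink to a point at an extremum of $\eta$, and $\chi^2$ tends to zero there. Whether this matters depends on the dimension.

**Theorem 2.** *Let $C=2$ and assume (A1). Let $\mathcal X$ be a compact connected smooth manifold of dimension $d$ without boundary, on which $p_T$ has a smooth positive density. Suppose that:*

- *$\eta$ is a Morse function attaining its maximum and its minimum at one point each;*
- *$r$ is smooth, with nonzero differential at these two points.*

*If $d\ge3$ and $r$ is nonconstant on the regular part of every intermediate level set of $\eta$, then all conclusions of Theorem 1 hold, with $V<\infty$.*

*If $d\le2$, and $a$ is continuous and nonzero at one of the two extrema, then $\Pi/\delta^2\to\infty$.*

The proof is in Appendix A.4.

## 4 The role of Covariate Shift

### 4.1 Dividing the work between weights and representations

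Bouvier et al. ask how alignment should be shared between $w$ and $\varphi$. The factorization $r=\bar r(\eta)s$ gives an answer for optimal tight pairs.

Their predictors converge to $\eta$, so the factor $\bar r(\eta)$ is left for the weights to correct. It does not enter $V$. The factor $s$ is used by the representation, and for a given miscalibration $m$, a larger shift within level sets lowers the price.

By Theorem 1(2), an optimal tight predictor must add a multiple of $s-1$ to the Bayes predictor. Wherever $m\neq0$, it therefore depends on the features that distinguish the domains, even those that say nothing about the label.

### 4.2 When the density ratio is a function of the prediction

Bouvier et al. [1, Sect. 4.2] consider weights computed from the output of a classifier. Suppose that the true ratio has this form, $r_\delta=\rho(\eta)$. Then $\chi^2(\eta)=0$ and the quadratic law breaks down.

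**Theorem 3.** *Let $C=2$, $r_\delta=\rho(\eta)$ and $a_\delta=a$, where $\rho$ is nondecreasing on an interval containing the range of $\eta$.*

1. *If $\mathbb E_S[a]>0$, there is no tight pair for any $\delta>0$.*
2. *Suppose that (A2) holds, that $\rho$ is $C^1$ with $\rho'>0$ on $\Omega$, and that $a$ is bounded with $\sup a<0$. Then*
$$\Pi=\delta\,\mathbb E_S\left[\frac{|a|}{\Gamma(\eta)}\right]+o(\delta),\qquad \Gamma(t)=\sup_{t'\in\Omega\setminus\{t\}}\frac{\rho(t')-\rho(t)}{t'-t}.$$

The proof is in Appendix A.5. The constant is nonlocal: each level $t$ borrows a little mass from the other end of the steepest chord of $\rho$ through $t$.

## 5 Illustration: label shift

Consider two classes and an input $X_0$. Suppose that the target posterior $\pi$ of the first class takes values in a compact interval, on which its density is bounded above and away from zero. The source has the same class-conditional laws, with prior odds multiplied by $e^\delta$.

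**Without a coin.** The density ratio is proportional to $e^\delta\pi+1-\pi$, which increases with $\pi$. The source posterior $e^\delta\pi/(e^\delta\pi+1-\pi)$ exceeds $\pi$. By Theorem 3(1), applied at each fixed $\delta$, we have $\Pi=\infty$.

**With a coin.** Let $X=(X_0,N)$, where $N$ is a Bernoulli variable independent of $(X_0,Y)$ in each domain, with parameters $\beta_S\neq\beta_T$ in $(0,1)$. Now (A1)–(A3) hold with

$$\eta=\sqrt2\,\pi,\qquad m=\sqrt2\,\pi(1-\pi),\qquad \bar r=1,\qquad\chi^2=\frac{(\beta_S-\beta_T)^2}{\beta_T(1-\beta_T)} .$$

Theorem 1 gives

$$\Pi=\frac{2\beta_T(1-\beta_T)}{(\beta_S-\beta_T)^2}\;\mathbb E_T\big[\pi^2(1-\pi)^2\big]\,\delta^2+o(\delta^2).$$

The coin changes neither domain's Bayes predictor, and its two biases may be arbitrarily close. It still takes the price from infinite to quadratic.

## 6 Related work

On existence, Bouvier et al. [1] characterize tight pairs by (1) but do not construct them. Federici et al. [7] list existence as a prerequisite and note that it fails in a label-shifted Colored MNIST. The first half of Section 5 is this known obstruction, which is related to the impossibility theorem of Kleinberg et al. [12]. Invariant predictors have been analysed in linear-Gaussian and two-bit models [6,13,14], whereas Theorem 1 assumes no parametric form and no invariant feature. For randomized representations of finite inputs, existence amounts to the vanishing of the intrinsic information of Maurer and Wolf [15] between label and domain.

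On cost, the closest result is that of Liu, Simchowitz and Hardt [9]. They bound the discrepancy between the groups' conditional label means by the square root of an excess risk. Here this gives a discrepancy $O(\delta)$ at excess risk $O(\delta^2)$. Theorem 1 brings the discrepancy to zero at the same order of risk, with the optimal constant. Theorem 3 shows that this is impossible in general.

Exact algorithms are known for finitely valued scores. Okati et al. [16] find the best within-group calibrated merging of adjacent bins when there is one. Benger and Ligett [17] optimize binary decisions that may use the group, which a representation here cannot observe.

Costs of other constraints have also been computed, including marginal invariance [18] and the removal of one mean contrast [19]. The latter work uses a correction built from a group score and obtains a quadratic cost. Condition (1) imposes a constraint on every level set of the unknown predictor, so even its feasibility needs proof. We know of no earlier formula for its price in a nonparametric model.

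## 7 Conclusion

The bound of [1] can be made exactly tight under a small concept shift, provided that the domains also differ within the level sets of a regular Bayes predictor. The price is quadratic, with that difference in the denominator. Without it, the price can be linear or infinite.

These are population results, asymptotic in the concept shift. The construction uses both labelling functions, so it describes what a learning procedure could reach and is not itself an unsupervised algorithm. The price of large shifts and its exact order in dimensions one and two remain open.

## References

1. V. Bouvier, P. Very, C. Chastagnol, M. Tami, C. Hudelot. Robust domain adaptation: representations, weights and inductive bias. arXiv:2006.13629, 2020.
2. S. Ben-David, J. Blitzer, K. Crammer, F. Pereira. Analysis of representations for domain adaptation. NIPS 19, 2007.
3. H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representations for domain adaptation. ICML, 2019.
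4. F. Johansson, D. Sontag, R. Ranganath. Support and invertibility in domain-invariant representations. AISTATS, 2019.
5. M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
6. Y. Wald, A. Feder, D. Greenfeld, U. Shalit. On calibration and out-of-domain generalization. NeurIPS, 2021.
7. M. Federici, R. Tomioka, P. Forré. An information-theoretic approach to distribution shifts. NeurIPS, 2021.
8. Y. Jiao, L. Kang, Y. Xiang, J. Z. Yang, F. Zhou. Latent-space importance weighting under covariate shift. arXiv:2610.15571, 2026.
9. L. T. Liu, M. Simchowitz, M. Hardt. The implicit fairness criterion of unconstrained learning. ICML, 2019.
10. D. G. Chapman, H. Robbins. Minimum variance estimation without regularity assumptions. Ann. Math. Statist. 22, 1951.
11. E. H. Simpson. The interpretation of interaction in contingency tables. J. R. Stat. Soc. B 13, 1951.
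12. J. Kleinberg, S. Mullainathan, M. Raghavan. Inherent trade-offs in the fair determination of risk scores. ITCS, 2017.
13. E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.
14. P. Kamath, A. Tangella, D. J. Sutherland, N. Srebro. Does invariant risk minimization capture invariance? AISTATS, 2021.
15. U. Maurer, S. Wolf. Unconditionally secure key agreement and the intrinsic conditional information. IEEE Trans. Inf. Theory 45, 1999.
16. N. Okati, S. Tsirtsis, M. Gomez Rodriguez. On the within-group fairness of screening classifiers. arXiv:2302.00025, 2023.
17. E. Benger, K. Ligett. Fair decisions from calibrated scores: achieving optimal classification while satisfying sufficiency. arXiv:2602.07285, 2026.
18. H. Zhao, C. Dan, B. Aragam, T. Jaakkola, G. Gordon, P. Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. JMLR 23, 2022.
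19. S. B. Hounzinhin, A. Ratnani, A. El Akri. Hiding a gap does not close it: the price of removing the mean group contrast from learned models of learning dynamics. arXiv:2611.16100, 2026.
20. A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. Pacific J. Math. 1, 1951.

## A Proofs

### A.1 Lower bounds

*Proof of Bound 2.* Let $g=f_T^\varphi$, and let $r$ denote the density ratio. Tightness gives $\mathbb E_S[g]=\mathbb E_S[f_S]$, and $\mathbb E_T[g-\eta]=0$ always holds. Hence $\mathbb E_S[f_S-f_T]=\mathbb E_T[(r-1)(g-\eta)]$. Apply the Cauchy–Schwarz inequality. □

We next record two inequalities valid for all pairs. In the coordinates of $\mathbb R^C$, with densities taken on the representation space,

$$\mathrm{TSF}=\int\|p_Tf_T^\varphi-wp_Sf_S^\varphi\|_1 .$$

Summing coordinates shows that $\int|p_T-wp_S|\le\mathrm{TSF}$. The triangle inequality then gives

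$$\mathbb E_T|f_T^\varphi-f_S^\varphi|\le2\,\mathrm{TSF}.\tag{2}$$

Moreover, $|g(Z)-Y|^2-1=Y\cdot\mathbf f(Z)$ for an admissible critic $\mathbf f$. The weighted source risk is therefore at least $\varepsilon_T(g\varphi)-\mathrm{TSF}$, and so

$$\mathcal B(w,\varphi,g)\ge2\varepsilon^\star+2\mathcal E(\varphi)+\mathrm{TSF}(w,\varphi).\tag{3}$$

Equality holds for a tight pair and its common labelling function.

**Lemma 1.** *Assume (A1), and let $\mathrm{TSF}(w_\delta,\varphi_\delta)=o(\delta)$. Put $g_\delta=f_T^{\varphi_\delta}$ and $u_\delta=(g_\delta-\eta)/\delta$. Then $\liminf\|u_\delta\|_2^2\ge V$. If $\|u_\delta\|_2^2\to V<\infty$, then $u_\delta\to u^\star$ in $L^2(p_T)$.*

*Proof.* Take any sequence $\delta\to0$ along which $u_\delta$ is bounded in $L^2$, and pass to a weak limit $u$. Let $\psi$ be bounded and Lipschitz. By the definition of $g_\delta$ and by (2),

$$\mathbb E_T[u_\delta\psi(g_\delta)]=0,$$

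$$\mathbb E_T[r_\delta(a_\delta-u_\delta)\psi(g_\delta)]=\delta^{-1}\mathbb E_S[(f_S^{\varphi_\delta}-g_\delta)\psi(g_\delta)]=o(1).$$

Since $\psi(g_\delta)\to\psi(\eta)$ strongly in $L^2$, we can pass to the limit. As $\psi$ is arbitrary,

$$\mathbb E_T[u|\eta]=0,\qquad\mathbb E_T[su|\eta]=m.\tag{4}$$

Thus $m=\mathbb E_T[(s-1)u|\eta]$, and the conditional Cauchy–Schwarz inequality gives $\|u\|_2^2\ge V$. Weak lower semicontinuity of the norm proves the first claim.

If $V<\infty$, then (4) gives $\langle u,u^\star\rangle=V=\|u^\star\|_2^2$. When $\|u_\delta\|_2^2\to V$, it follows that $\|u_\delta-u^\star\|_2^2\to0$ along every weakly convergent subsequence. This proves the second claim. □

### A.2 Exact splitting

Call a set $A\subset\mathcal X$ of positive probability *balanced* if $\mathbb E_S[Y|A]=\mathbb E_T[Y|A]$. A finite partition into balanced sets defines a tight pair: $\varphi$ is the index of the set, and $w=p_T(A)/p_S(A)$ on $A$.

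We use the following theorem of Dvoretzky, Wald and Wolfowitz [20].

> Let $\mu_1,\dots,\mu_n$ be finite atomless signed measures, and let $\lambda_1,\dots,\lambda_J\ge0$ be measurable functions with sum one. There is a measurable partition $A_1,\dots,A_J$ such that $\mu_i(A_j)=\int\lambda_j\,d\mu_i$ for all $i,j$.

Suppose that $p_T(x)$ is atomless. Fix a set $A$, a centre $z\in\mathbb R^k$, a scale $h>0$ and a number $\kappa\in(0,1]$. Let $\mu_D$ be any positive multiple of the restriction of $p_D(x)$ to $A$. For a bounded function $\lambda$ on $A$, define

$$M_D\lambda=\int\lambda\Big(1,\frac{f_D-z}h\Big)d\mu_D\in\mathbb R^{1+k},\qquad M\lambda=\Big(M_T\lambda,\ \frac{M_S\lambda-M_T\lambda}\kappa\Big).$$

Write $\mathbf o=(1,0,\dots,0)\in\mathbb R^{1+k}$.

**Lemma 2 (Splitting).** *For each $\Lambda\ge1$ there is $c=c(k,\Lambda)>0$ with the following property. Suppose that:*

- *there are $2k+2$ test functions, bounded by $\Lambda$, whose images under $M$ are the columns of a matrix with inverse of norm at most $\Lambda$;*
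- *$|M1-(\mathbf o,0)|\le c$.*

*Then $A$ can be partitioned into $2k$ balanced sets whose label means lie within $h$ of $z$.*

*Proof.* The test functions give a linear right inverse $R$ of $M$ with $\|Rx\|_\infty\le\Lambda'|x|$, where $\Lambda'=\sqrt{2k+2}\,\Lambda^2$. Put $\gamma=1/(2\Lambda')$. For each of the $2k$ signed coordinate vectors $\nu$, define a linear map on $\mathbb R\times\mathbb R^k$ by

$$H_\nu(n,t)=\Big(n+\frac k\gamma\langle t,\nu\rangle\Big)(1,\gamma\nu).$$

The average of these maps is the identity. Hence the vectors $x_\nu=(H_\nu\oplus H_\nu)M1$ average to $M1$.

If $M1=(\mathbf o,0)$, then $|x_\nu-M1|=\gamma$. So for $c$ small we have $|x_\nu-M1|\le2\gamma$. The functions

$$\lambda_\nu=\frac{1+R(x_\nu-M1)}{2k}$$

are then nonnegative, have sum one, and satisfy $M\lambda_\nu=x_\nu/(2k)$. By linearity, $M_D\lambda_\nu=H_\nu(M_D1)/(2k)$ in both domains.

Since $|M_D1-\mathbf o|\le2c$, this vector is a positive multiple of $(1,\gamma\nu)$ when $c$ is small. The $\lambda_\nu$-weighted label mean is therefore $z+h\gamma\nu$ in both domains. Apply the theorem of [20] to the measures $\mu_D$ and the coordinates of $f_D\mu_D$. □

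Call a convex body *$(K,h)$-round* if it contains a ball of radius $h$ and has diameter at most $Kh$.

**Lemma 3.** *For $h\le h_0$, every $(K,h_0)$-round body can be partitioned, up to null sets, into finitely many $(2K+4,h)$-round bodies.*

*Proof.* Let $I$ be the set of centres of the balls of radius $h$ contained in the body. Moving any point a fraction $h/h_0$ of the way to the centre of the ball of radius $h_0$ brings it into $I$. So every point is within $Kh$ of $I$.

Take a maximal $2h$-separated subset of $I$, and intersect its Voronoi cells with the body. Each cell contains the ball of radius $h$ about its centre and lies within $(K+2)h$ of that centre. □

### A.3 Proof of Theorem 1

The function $u=u^\star$ is bounded and satisfies (4). The function $b=(s-1)/\chi^2(\eta)$ is also bounded, and

$$\mathbb E_T[s|\eta]=1,\qquad\mathbb E_T[b|\eta]=0,\qquad\mathbb E_T[sb|\eta]=1.\tag{5}$$

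We choose, in this order, a large $L$, an arbitrary $\theta\in(0,1]$, and a small $\iota\in(0,\theta]$. Then we let $\delta\to0$.

**Step 1: cells.** Let $U=\|u\|_\infty+1$, and choose a finitely valued $u'$ with $\|u'-u\|_\infty\le\iota$. Define

$$v=\begin{cases}\eta+\delta u'&\text{if }\operatorname{dist}(\eta,\partial\Omega)>U\delta,\\ \eta&\text{otherwise.}\end{cases}$$

Then $v\in\Omega$, $|v-\eta|\le U\delta$, and $v$ has a density.

By Lemma 3, partition $\Omega$ into *coarse* cells at scale $h=L\delta$, and each coarse cell into *fine* cells at scale $h=\theta\delta$. Every cell is $(K,h)$-round at its own scale, with $K$ depending only on $\Omega$.

For a cell $Q$ of either kind, put

$$P_Q=p_T(\eta\in Q),\qquad z=\mathbb E_T[\eta\,|\,\eta\in Q],\qquad \mathbf e(t)=\Big(1,\frac{t-z}h\Big),$$

$$G=\mathbb E_T[\mathbf e(\eta)\mathbf e(\eta)^\top|\,\eta\in Q]=\operatorname{diag}\big(1,\operatorname{Cov}_T(\eta/h\,|\,\eta\in Q)\big).$$

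By roundness and (A2), $G$ and $G^{-1}$ are bounded independently of $Q,L,\theta,\iota$ and $\delta$.

We shall apply Lemma 2 with

$$A=\{v\in Q\},\qquad\kappa=1,\qquad\mu_T=\frac{p_T|_A}{P_Q},\qquad\mu_S=\frac{p_S|_A}{\bar r(z)P_Q}.$$

The test functions are the coordinates of $\mathbf e(v)$ and of $b\,\mathbf e(v)$. They are uniformly bounded. Let $W$ be the matrix of their images under $M$. Its first column is $M1$.

By (A1) and the uniform continuity of $\bar r$, we have $d\mu_S/d\mu_T=s+o(1)$, uniformly over cells.

**Step 2: every coarse cell splits.** The events $\{v\in Q\}$ and $\{\eta\in Q\}$ differ only when $\eta$ is within $U\delta$ of $\partial Q$. This region lies between the dilates of $Q$ by the factors $1\pm U/L$ about the centre of its ball of radius $h$. Its probability is therefore $O(P_Q/L)$.

On $A$, both $\mathbf e(v)$ and $\mathbf e(f_D)$ equal $\mathbf e(\eta)+O(1/L)$. Make these replacements, condition on $\eta$, and use (5). This gives

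$$W=\begin{pmatrix}G&0\\0&G\end{pmatrix}+O(1/L)+o(1),$$

uniformly over coarse cells. Fix $L$ large, independently of $\theta$ and $\iota$. Lemma 2 then applies to every coarse cell for small $\delta$.

**Step 3: averaging on fine cells.** Let $F$ be a bounded function on $\mathcal X$, and let $\bar F(\eta)=\mathbb E_T[F|\eta]$. Let $q$ be the density of $\eta$, and let $q_F^\delta$ be the density of the signed measure $\mathbb E_T[F\,1\{v\in\cdot\}]$.

Split this measure according to the finitely many values of $u'$. Up to an $L^1$ error $O(\delta)$ from the boundary layer, $q_F^\delta$ is a finite sum of $O(\delta)$-translates of fixed integrable functions whose sum is $\bar Fq$. Hence $q_F^\delta\to\bar Fq$ in $L^1$.

The cell averages $F_Q=\mathbb E_T[F|\eta\in Q]$ converge to $\bar F$ in $L^1(q)$. This is clear for continuous $\bar F$, and it extends by density because averaging is a contraction. Therefore

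$$\sum_{Q\text{ fine}}\int_Q|q_F^\delta-F_Q\,q|\longrightarrow0.\tag{6}$$

Put $s_T=1$, $s_S=s$, $c_T=-u$ and $c_S=a-u$. Apply (6) to the coordinates of

$$s_D,\qquad s_Db,\qquad s_Dc_D,\qquad s_Dbc_D\qquad(D=S,T),$$

and let $\Delta_\delta\to0$ be the sum of all these errors.

Call a fine cell *typical* if it contributes at most $\sqrt{\Delta_\delta}\,P_Q$ to this sum and is farther than $U\delta$ from $\partial\Omega$. By Markov's inequality, the other fine cells have total mass $\sum P_Q=o(1)$. On a typical cell, for each listed $F$ and every bounded $\psi$,

$$P_Q^{-1}\,\mathbb E_T[F\psi(v)1\{v\in Q\}]=F_Q\,\mathbb E_T[\psi(\eta)|\eta\in Q]+o(1)\sup_Q|\psi|.\tag{7}$$

The error is uniform over typical cells.

**Step 4: every typical fine cell splits.** For such a cell, $v=\eta+\delta u'$ on $A$. Hence

$$\mathbf e(f_D)=\mathbf e(v)+(0,c_D/\theta)+O(\iota/\theta)+o(1).$$

By (4) and (5), the cell averages of $s_D$, $s_Db$ and $s_Dc_D$ are $1$, $1_{D=S}$ and $0$ respectively. Also $\mathbb E_T[\mathbf e(\eta)|\eta\in Q]=\mathbf o$. So (7) gives

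$$W=\begin{pmatrix}G&N_T\\0&G+N_S-N_T\end{pmatrix}+O(\iota/\theta)+o(1),\qquad N_D=\frac1\theta\begin{pmatrix}0\\(s_Dbc_D)_Q\end{pmatrix}\mathbf o^\top .$$

The matrix $G+N_S-N_T$ is block lower triangular, with the same diagonal blocks as $G$. The leading matrix thus has an inverse whose norm is bounded in terms of $\theta$ and the model, independently of $\iota$. Its first column is $(\mathbf o,0)$.

Fix $\iota$ small enough in terms of $\theta$. Lemma 2 then applies to every typical fine cell for small $\delta$.

**Step 5: assembly.** If all the fine cells of a coarse cell are typical, split each of them by Step 4. Otherwise, split the coarse cell by Step 2. This partitions $\mathcal X$, up to a null set, into finitely many balanced sets. Let $g$ be the common label mean on each set.

In the first case $|g-v|\le(K+1)\theta\delta$. In the second case $|g-v|\le(K+1)L\delta$.

The second case has probability $o(1)$. Indeed, the mass of a coarse cell is at most a constant depending on $L/\theta$ times that of any of its fine cells, and $p_T(v\in Q)=O(P_Q)$ for coarse cells by Step 2. Since $v=\eta+\delta u'$ outside an event of probability $O(\delta)$,

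$$\limsup_{\delta\to0}\Big\|\frac{g-\eta}\delta-u^\star\Big\|_2\le(K+1)\theta+\iota\le(K+2)\theta .$$

As $\theta$ is arbitrary, $\limsup\Pi/\delta^2\le V$. Lemma 1 gives the matching lower bound and statement 2.

For statement 3, tight pairs give the upper bound by the equality case of (3). By (3) again, any choice within $\delta^3$ of the infimum has $\mathrm{TSF}=O(\delta^2)$. Lemma 1 then gives $\mathcal E\ge V\delta^2-o(\delta^2)$, and (3) gives the lower bound. □

### A.4 Proof of Theorem 2

**Near an extremum.** Use Morse coordinates at either extremum $x_0$, so that $\tau:=|\eta-\eta(x_0)|=|x|^2$. For small $\sigma$, the set $\{\tau\le\sigma\}$ is a ball in this chart. The density of $\tau$ is of order $\tau^{d/2-1}$.

The spherical mean of a smooth function is a smooth even function of the radius, hence Lipschitz in $\tau$. So $\bar r$, a ratio of two such means, is Lipschitz in $\tau$. Moreover $s-1=\langle\nabla\log r(x_0),x\rangle+O(\tau)$, which gives

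$$|s-1|=O(\sqrt\tau),\qquad\chi^2\asymp\tau .$$

If $d\le2$, then $\mathbb E_T[1/\tau]=\infty$. When $a$ is continuous with $a(x_0)\ne0$, it follows that $V=\infty$. Lemma 1 proves the second assertion.

From now on let $d\ge3$. Then

$$\mathbb E_T[\tau^{-1}1\{\tau\le\sigma\}]=O(\sigma^{d/2-1}).\tag{8}$$

**Intermediate levels.** Fix a Riemannian metric. For smooth $F$, the coarea density

$$q_F(t)=\int_{\{\eta=t\}}\frac{F\,p_T}{|\nabla\eta|}$$

is continuous in $t$. This is clear if $F$ vanishes near the critical points. In a Morse chart, scaling shows that an annulus with radii $\varrho/2$ and $\varrho$ contributes $O(\varrho^{d-2})$, uniformly in $t$. Summing over dyadic annuli shows that small balls around the critical points contribute uniformly little, which proves continuity.

At intermediate levels, the functions $q_1$, $\bar r=q_r/q_1$ and $\chi^2=q_{r^2}q_1/q_r^2-1$ are therefore continuous. They are positive by hypothesis. Together with (8), this gives $V<\infty$.

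Remove the two caps $\{\tau\le\sigma\}$ and condition both domains on the remainder. This preserves (A1) and leaves $s$, $m$ and $\chi^2$ unchanged, and now (A2) and (A3) hold. Appendix A.3 gives a finite balanced partition of the remainder that contributes at most $V\delta^2+o(\delta^2)$ to $\mathcal E$.

**The caps.** Put $n=\lfloor\sigma^{3/2}/(L\delta)\rfloor$ and $\tau_j=\sigma(j/n)^{2/3}$ for $0\le j\le n$. For the shell $A=\{\tau_{j-1}<\tau\le\tau_j\}$, take

$$h=\tau_j-\tau_{j-1},\qquad\kappa=\sqrt{\tau_j}.$$

Since $h\kappa\le\tau_j^{3/2}-\tau_{j-1}^{3/2}\le\frac32h\kappa$, we have $\frac23L\delta\le h\kappa\le2L\delta$.

Define $z,\mathbf e,G$ and $\mu_D$ as in Step 1, with $v=\eta$. Let $A'=A\cap\{\tau\ge\tau_j-h/2\}$. Use the test functions $\mathbf e(\eta)$ and $b\,\mathbf e(\eta)$, where now

$$b=\kappa\,\frac{s-1}{\chi^2}\,1_{A'} .$$

They are uniformly bounded, because $\tau\ge\tau_j/2$ on $A'$.

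Given $A$, the density of $\tau$ is at least a constant times $1/h$ on the outer half of the shell. Hence $G'=\mathbb E_T[\mathbf e\mathbf e^\top1_{A'}|A]$ is uniformly positive definite, and so is $G\succeq G'$.

On $A$ we have $d\mu_S/d\mu_T=s+O(h+\delta)$ and $\mathbf e(f_S)=\mathbf e(\eta)+O(\delta/h)$. Also $\mathbb E_T[b|\eta]=0$ and $\mathbb E_T[sb|\eta]=\kappa1_{A'}$. Therefore

$$W=\begin{pmatrix}G&0\\0&G'\end{pmatrix}+O\Big(\frac h\kappa+\frac\delta{h\kappa}\Big)=\begin{pmatrix}G&0\\0&G'\end{pmatrix}+O\Big(\sqrt\sigma+\frac1L\Big).$$

Fix $L$ large. For all small $\sigma$, Lemma 2 splits every shell into balanced sets, on which $|g-\eta|\le2h\le4L\delta/\sqrt\tau$. By (8), the caps contribute $O(\sigma^{d/2-1})\delta^2$ to $\mathcal E$.

Letting $\delta\to0$ and then $\sigma\to0$ gives $\limsup\Pi/\delta^2\le V$. The remaining conclusions follow from Lemma 1 and (3), as before. □

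### A.5 Proof of Theorem 3

For a tight pair with predictor $g=f_T^\varphi$, we have $\mathbb E_T[\eta-g|Z]=0$ and $\mathbb E_T[\rho(\eta)(\eta+\delta a-g)|Z]=0$. Hence

$$\mathbb E_T\big[(\rho(\eta)-\rho(g))(\eta-g)\,\big|\,Z\big]=-\delta\,\mathbb E_T[\rho(\eta)a\,|\,Z].\tag{9}$$

The left side is nonnegative, while the right side has mean $-\delta\,\mathbb E_S[a]$. This proves statement 1.

**Lower bound in statement 2.** The chord slope of $\rho$ extends to a continuous positive function on $\Omega^2$, so $\Gamma$ is continuous and positive. The left side of (9) is at most $\Gamma(g)\,\mathbb E_T[(\eta-g)^2|Z]$. Thus

$$\mathcal E(\varphi)\ge\delta\,\mathbb E_S\big[|a|/\Gamma(g)\big].$$

Along any sequence with $\mathcal E=O(\delta)$, we have $g\to\eta$ in probability. The lower bound follows by dominated convergence.

**Upper bound in statement 2.** Fix $0<\omega<\min\Gamma$, and cut $\Omega$ into finitely many equal intervals $J_i$. If they are short enough, uniform continuity gives for each $i$ an interval $J_{j(i)}$, at positive distance from $J_i$, such that

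$$\frac{\rho(t')-\rho(t)}{t'-t}\ge\Gamma(t)-\omega\qquad(t\in J_i,\ t'\in J_{j(i)}).$$

Cut each $J_i$ into finitely many intervals $Q$ of length at most $\delta$. For $Q\subset J_i$ and $\gamma\geq 0$, consider the measure

$$\mu=p_T(\cdot\,|\,\eta\in Q)+\gamma\,p_T(\cdot\,|\,\eta\in J_{j(i)}).$$

Write $r=\rho(\eta)$. The source and target label means of $\mu$ agree when $\mu(1)\mu(rf_S)-\mu(r)\mu(\eta)=0$.

Let $t,t'$ be independent, with the target laws of $\eta$ on $Q$ and on $J_{j(i)}$. Put

$$c_Q=\mathbb E[(\rho(t')-\rho(t))(t'-t)],\qquad\alpha_Q=\mathbb E_T\big[r|a|\,\big|\,\eta\in Q\big].$$

Both are bounded away from zero, uniformly in $Q$ and $\delta$. Expanding gives

$$\mu(1)\mu(rf_S)-\mu(r)\mu(\eta)=\gamma c_Q-\delta\alpha_Q+O(\delta^2+\gamma^2).$$

By the intermediate value theorem there is a root $\gamma_Q=\delta\alpha_Q/c_Q+O(\delta^2)$, which is positive. Call the resulting measure $\mu_Q$, and let $g_Q$ be its label mean. Then

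$$\int(\eta-g_Q)^2d\mu_Q\le\gamma_Q\,\mathbb E(t'-t)^2+O(\delta^2)\le\frac{\delta\alpha_Q}{\inf_Q\Gamma-\omega}+O(\delta^2).\tag{10}$$

It remains to use each input's mass exactly once. With $P_Q=p_T(\eta\in Q)$, the identity $\sum_ix_i\sum_{Q\subset J_i}P_Q\,\mu_Q=p_T$ is equivalent to the linear system

$$x_j+\sum_{i:\,j(i)=j}x_i\sum_{Q\subset J_i}\frac{\gamma_QP_Q}{P_{J_j}}=1\qquad\text{for all }j.$$

Its matrix has fixed size and equals $I+O(\delta)$, so it has a positive solution $x_i=1+O(\delta)$.

The densities of the measures $x_iP_Q\mu_Q$ with respect to $p_T$ thus have sum one. The theorem of [20] turns them into a balanced partition with the same masses and label means. Since $\mathcal E=\mathbb E_T[\eta^2]-\mathbb E_T[g^2]$ depends only on these masses and means, summing (10) gives

$$\Pi\le\delta\,\mathbb E_S\left[\frac{|a|}{\Gamma(\eta)-\omega}\right]+o(\delta).$$

Letting $\omega\to0$ completes the proof. □
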